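\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Su}{\mathcal U}
\newcommand{\Sv}{\mathcal V}
\newcommand{\Sy}{\mathcal Y}
\newcommand{\Sf}{\mathcal F}
\newcommand{\Se}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{\LARGE \bf The Min--Max Error of Online Subspace Tracking Without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the smallest worst-case prediction error with which a drifting $k$-dimensional subspace of $\R^n$ can be tracked by deterministic $d$-dimensional estimates. If the noise and the chordal drift per step have root mean squares $\varepsilon$ and $c$, the long-run mean error is of order $\min\{1,\sqrt\kappa(\varepsilon+\sqrt k\,c)\}$, where $\kappa=(d+1)/(d+1-k)$. No excitation, spectral gap, statistical model or initial estimate is assumed. The rate is attained by a recursion that has no tuning parameter and costs $O(nd^2)$ per sample. In contrast, the dominant subspace of a sliding window can have error of order $\sqrt c$ for every window length. When $d$ exceeds $k$ by any fixed factor, we prove that the same rate holds if only the means of noise and drift are bounded, which accommodates outliers and jumps. The tracker for this case is built from Gaussian averages over convex sets and is not claimed to be efficient.
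\end{abstract}

\section{INTRODUCTION}

A subspace tracker maintains a low-dimensional model of a data stream whose generating subspace moves over time. GROUSE~\cite{grouse} and GRASTA~\cite{grasta} do so by gradient steps on the Grassmannian. GREAT~\cite{great} has deterministic error bounds under bounded noise and drift, provided that every data window is persistently exciting and the initial estimate is close enough. Other analyses of drift use statistical models~\cite{bienstock,ori}. GeRoST~\cite{gerost} minimizes a worst-case loss over a ball around the dominant $d$-dimensional subspace of a window, where $d$ may exceed the target dimension $k$. Its radius is chosen empirically, and its tracking error is not analyzed. Online principal component analysis handles arbitrary streams~\cite{warmuth}, also in changing environments~\cite{yuan} and, recently, with linear memory~\cite{buzaglo}. Those guarantees concern the squared error. For drift $c$ per step, they cannot imply a mean error below order $\sqrt c$ (Remark~\ref{rem:squared}).

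This paper applies the min--max viewpoint of~\cite{gerost} to the whole tracking problem. The minimum is taken over all causal trackers, and the maximum over all streams with given noise and drift. We assume no excitation, since a regulated plant or a still scene need not provide any. We ask whether the prediction error can still be proportional to the disturbances, and how much is gained by taking $d>k$.

There are three contributions. Theorem~\ref{thm:power} finds the min--max error within an absolute constant, for all dimensions and horizons, when the disturbances have bounded mean square, and attains it with a low-rank recursion. Theorem~\ref{thm:mean} bounds the total error by the total noise and the path length of the target, with gains independent of the ambient dimension and the horizon. For $d\geq2k$ these gains are $O(1)$ and $O(\sqrt k)$, and both are optimal. Proposition~\ref{prop:window} shows that no choice of window length gives the window subspace an error linear in the drift. We know of no earlier subspace tracker with a dimension-free error bound linear in the drift in the absence of excitation.

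The closest results to Theorem~\ref{thm:mean} concern chasing convex bodies and functions~\cite{sellke,argue}. In dimension $D$ and over $N$ rounds, they give competitive ratio $O(\min\{D,\sqrt{D\log N}\})$, and order $D$ is necessary over unbounded horizons~\cite{christianson}. They also control the movement of the estimate, which Theorem~\ref{thm:mean} does not. However, the Grassmannian is not convex, and its dimension $k(n-k)$ grows with $n$.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and define the min--max error. Section~\ref{sec:method} presents the two trackers, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Notation}
The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Singular values $\sigma_i(A)$ and eigenvalues $\mu_i(A)$ are listed from largest to smallest. For symmetric $A$, the space $\Sv_d(A)$ is spanned by $d$ leading eigenvectors, and $A_+$ is obtained by setting the negative eigenvalues to zero. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$.

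\subsection{Grassmannian Geometry}
For $\Su$ in the Grassmannian $\Gr(k,n)$ of $k$-dimensional subspaces of $\R^n$, let $P_\Su$ be the orthogonal projector and $P_\Su^\perp=I-P_\Su$. Two subspaces $\Su,\Su'\in\Gr(k,n)$ with principal angles $\theta_i$ have chordal distance $d_c(\Su,\Su')=(\sum_i\sin^2\theta_i)^{1/2}$. It satisfies
\begin{equation}\label{eq:chordal}
 d_c(\Su,\Su')=\|P_\Su P_{\Su'}^\perp\|_F=\|P_\Su-P_{\Su'}\|_F/\sqrt2,
\end{equation}
and $\|P_\Su-P_{\Su'}\|\leq d_c(\Su,\Su')$.

\subsection{Gaussian Averages}
Throughout, $\zeta$ is a standard Gaussian vector in $\R^n$. The Gaussian width of a compact set $K$ is $\omega(K)=\E\max_{z\in K}\zeta^\top z$. If $u_1,\ldots,u_L$ are $1$-Lipschitz functions of $\zeta$, then~\cite[Thms.~3.20 and 5.5, Sec.~2.5]{blm}
\begin{equation}\label{eq:gauss}
 \operatorname{Var}u_i\leq1,\qquad
 \E\max_i(\E u_i-u_i)\leq\sqrt{2\log L}.
\end{equation}

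\section{PROBLEM STATEMENT}\label{sec:problem}

Fix $1\leq k\leq d<n$ and set
\[
 p:=d+1-k,\qquad \kappa:=(d+1)/p.
\]
A stream consists of samples $w_1,\ldots,w_N\in\R^n$ with $\|w_t\|\leq1$. Relative to targets $\Su_1,\ldots,\Su_N\in\Gr(k,n)$, with $\Su_0:=\Su_1$, its noise and drift are
\[
 \varepsilon_t:=\|P_{\Su_t}^\perp w_t\|,\qquad c_t:=d_c(\Su_{t-1},\Su_t).
\]
In the model $w_t=\bar w_t+e_t$, $\bar w_t\in\Su_t$, of~\cite{great,gerost}, we have $\varepsilon_t\leq\|e_t\|$. Unbounded samples can be normalized, in which case all errors below are relative errors.

A \emph{tracker} is a deterministic rule that maps $w_1,\ldots,w_t$ to an estimate $\Sy_t\in\Gr(d,n)$, for each $t\geq0$. No tracker can recover a direction that never appears in the data, so we measure the \emph{prediction error}
\[
 r_t:=\|P_{\Sy_{t-1}}^\perp w_t\|.
\]
For example, if $\Sy_{t-1}$ is the graph of a linear predictor $\Theta$ and $w_t=(x_t,y_t)$, then $\|y_t-\Theta x_t\|\leq(1+\|\Theta\|^2)^{1/2}r_t$.

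For $j\in\{1,2\}$, let $\mathcal D_j$ be the set of streams that admit targets with $\sum_t\varepsilon_t^j\leq N\varepsilon^j$ and $\sum_tc_t^j\leq Nc^j$. The min--max error is
\begin{equation}\label{eq:minmax}
 J_j:=\inf_{\text{trackers}}\ \sup_{\mathcal D_j}\ \frac1N\sum_{t=1}^Nr_t .
\end{equation}
The class $\mathcal D_2$ contains the streams with $\varepsilon_t\leq\varepsilon$ and $c_t\leq c$, which are the disturbance bounds of~\cite{great}. The class $\mathcal D_1$ is larger, so $J_2\leq J_1$. We compare both values with
\begin{equation}\label{eq:rate}
 \bar J:=\min\Big\{1,\ \frac kN+\sqrt\kappa\,\big(\varepsilon+\sqrt k\,c\big)\Big\}.
\end{equation}

\begin{remark}[Choice of $d$]
The disturbance term in~\eqref{eq:rate} is of order $\sqrt k\,\varepsilon+kc$ for $d=k$, and of order $\varepsilon+\sqrt k\,c$ for $d=2k$. Doubling the dimension therefore gains a factor of order $\sqrt k$. Further dimensions gain at most a constant factor.
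\end{remark}

\section{MIN--MAX OPTIMAL SUBSPACE TRACKING}\label{sec:method}

The first tracker keeps a positive semidefinite matrix $C_t$ of rank at most $d$. Starting from $C_0=0$, it forgets, inserts the new sample, and shrinks:
\begin{equation}\label{eq:recursion}
\begin{aligned}
 A_t&=C_{t-1}(I+C_{t-1}/d)^{-1},\\
 B_t&=A_t+w_tw_t^\top,\\
 C_t&=(B_t-\nu_tI)_+,\qquad \nu_t=\mu_{d+1}(B_t).
\end{aligned}
\end{equation}
The estimate is $\Sy_t=\Sv_d(B_t)$, which contains the range of $C_t$. The initial estimate $\Sy_0$ is arbitrary.

The last two lines of~\eqref{eq:recursion} form the Frequent Directions sketch~\cite{fd}, whose static approximation factor is $\kappa$. The first line is the time update of a Kalman information filter for a random walk, which was used for drifting regression in~\cite{moroshko}. The next lemma extends the trace argument of~\cite{fd} to a moving target.

\begin{lemma}[Disturbances bound the shrinkage]\label{lem:shrink}
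For every stream, all targets and every $t$,
\[
 \tr(P_{\Su_t}^\perp C_t)+p\nu_t
 \leq\tr(P_{\Su_{t-1}}^\perp C_{t-1})+\varepsilon_t^2+d\,c_t^2 .
\]
\end{lemma}

A single error $r_t$ can be large while $\nu_t$ is small, because $C_{t-1}$ may have tiny eigenvalues. The following lemma shows that this cannot happen often. Its proof uses the trace of a resolvent as a potential, a device familiar from~\cite{bss}.

\begin{lemma}[Shrinkage bounds the error]\label{lem:error}
For every stream and every $\alpha>0$,
\[
 \sum_{t=1}^Nr_t\leq d+2N\alpha+\frac{d+1}{\alpha}\sum_{t=1}^N\nu_t .
\]
\end{lemma}

The parameter $\alpha$ does not appear in~\eqref{eq:recursion}, so it can be optimized in hindsight.

\begin{theorem}[Bounded mean-square disturbances]\label{thm:power}
For every $N$, every stream and all targets, the tracker~\eqref{eq:recursion} satisfies
\begin{equation}\label{eq:power}
 \sum_{t=1}^Nr_t\leq\Gamma_N:=d+\Big(8\kappa N\sum_{t=1}^N(\varepsilon_t^2+d\,c_t^2)\Big)^{1/2}.
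\end{equation}
Moreover, for all $k\leq d<n$, $N\geq1$ and $\varepsilon,c\geq0$,
\begin{equation}\label{eq:value}
 \bar J/7\leq J_2\leq6\bar J .
\end{equation}
The upper bound is achieved by running~\eqref{eq:recursion} with $\min\{d,2k\}$ in place of $d$ and extending the estimates arbitrarily to dimension $d$.
\end{theorem}

Since~\eqref{eq:power} holds for every stream, it also holds in closed loop, where the samples depend on earlier estimates.

\subsection{Algorithm}

Algorithm~\ref{alg:fd} implements~\eqref{eq:recursion} in the factored form $C_t=Y\operatorname{diag}(\lambda)Y^\top$. It needs no window length, stepsize or radius, and it does not use $\varepsilon$, $c$ or $N$.

\begin{algorithm}[t]
\caption{Frequent Directions with forgetting}\label{alg:fd}
\begin{algorithmic}[1]
\State Choose $Y\in\R^{n\times d}$ with $Y^\top Y=I$; set $\lambda=0\in\R^d$
\For{$t=1,2,\ldots$}
 \State $\lambda_i\gets\lambda_i/(1+\lambda_i/d)$ for $i\leq d$
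 \State $X\gets[\,Y\operatorname{diag}(\lambda)^{1/2}\ \ w_t\,]$
 \State $Y\gets$ $d$ leading left singular vectors of $X$
 \State $\lambda_i\gets\sigma_i(X)^2-\sigma_{d+1}(X)^2$ for $i\leq d$
 \State Output $\Sy_t=\Span(Y)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational cost]
Each sample requires one thin singular value decomposition of an $n\times(d+1)$ matrix. This takes $O(nd^2)$ operations and $O(nd)$ memory.
\end{remark}

\subsection{Covering the target subspace}

When the data are exciting, the estimate also approaches the target itself. Let $U_t$ be an orthonormal basis of $\Su_t$, and put $r_t^{\rm cov}:=\|P_{\Sy_t}^\perp U_t\|_F$. By~\cite{gerost}, this is the radius of the smallest chordal ball around $\Sy_t$ that contains a $d$-dimensional extension of $\Su_t$. For $d=k$ it equals $d_c(\Sy_t,\Su_t)$.

\begin{corollary}[Covering radius]\label{cor:cover}
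Let $k\leq T\leq N$ and $W_t=[w_{t-T+1}\ \cdots\ w_t]$. The tracker~\eqref{eq:recursion} satisfies
\[
 \sum_{t=T}^N\sigma_k(U_t^\top W_t)\,r_t^{\rm cov}\leq4T^{3/2}\,\Gamma_N .
\]
\end{corollary}

Under the excitation condition $\sigma_k(U_t^\top W_t)\geq\sigma>0$ of~\cite{great}, the long-run mean covering radius is thus at most linear in $\varepsilon$ and $c$. This holds from any initial estimate, and the tracker knows neither $T$ nor $\sigma$.

\subsection{Outliers and jumps}

If a fraction $\delta$ of the samples are arbitrary outliers, then~\eqref{eq:power} allows a mean error of order $\sqrt\delta$. To obtain order $\delta$, we replace the matrix $C_t$ by a convex set.

Let $\mathbb B$ be the centered Euclidean ball of radius $R=1+60\sqrt{d+1}$. Let $\mathcal K$ be the family of nonempty compact convex sets $K\subseteq\mathbb B$ with $K=-K$. For $K\in\mathcal K$ and $\|w\|\leq1$, define
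\begin{align*}
 K\oplus w&:=(K+[-w,w])\cap\mathbb B,\\
 \Phi(K)&:=\E\max_{z\in K}\big(\zeta^\top z-\|z\|^2/2\big),\\
 \omega_k(K)&:=\min_{\Su\in\Gr(k,n)}\omega(P_\Su^\perp K),
\end{align*}
where $[-w,w]$ is a line segment. Note that $K\subseteq K\oplus w\in\mathcal K$. Since $\zeta^\top z-\|z\|^2/2\leq\|P_\Su\zeta\|^2/2+\zeta^\top P_\Su^\perp z$, we have
\begin{equation}\label{eq:phi}
 \Phi(K)\leq k/2+\omega_k(K).
\end{equation}

Functionals such as $\Phi$ occur in constrained least squares~\cite{chatterjee}. Our use of $\Phi$ as a potential is modeled on the averaged conjugate work function of~\cite{sellke}. There, the decision is an average of points, and an average of projectors is not a projector. The main step here is to find one subspace whose error on every possible next sample is bounded by the resulting increase of $\Phi$. Set
\[
 \Lambda:=\min\{\kappa^3,\log(d+1)\}.
\]

\begin{lemma}[Selection]\label{lem:select}
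If $K\in\mathcal K$ and $\omega_k(K)\leq p/4$, then there is $\Sy(K)\in\Gr(d,n)$ such that, for all $\|w\|\leq1$,
\[
 \|P_{\Sy(K)}^\perp w\|\lesssim\Lambda\,\big(\Phi(K\oplus w)-\Phi(K)\big).
\]
\end{lemma}

The second tracker starts from $K_0=\{0\}$ and forms $K_t^+=K_{t-1}\oplus w_t$. It sets $K_t=K_t^+$ if $\omega_k(K_t^+)\leq p/4$, and otherwise resets to $K_t=\{0\}$. Its estimate is $\Sy_t=\Sy(K_t)$. As before, if $d>2k$, it runs with $2k$ in place of $d$ and extends its estimates.

\begin{theorem}[Bounded mean disturbances]\label{thm:mean}
For every $N$, every stream and all targets, this tracker satisfies
\begin{equation}\label{eq:mean}
 \sum_{t=1}^Nr_t\lesssim\Lambda\Big(k+\kappa\sum_{t=1}^N\big(\varepsilon_t+\sqrt k\,c_t\big)\Big).
\end{equation}
Consequently, $\bar J/7\leq J_1\lesssim\Lambda\sqrt\kappa\,\bar J$. In particular, for $d\geq2k$,
\[
 J_1\asymp J_2\asymp\min\{1,\ k/N+\varepsilon+\sqrt k\,c\}.
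\]
The same holds for $d\geq(1+\gamma)k$, with constants depending only on $\gamma>0$.
\end{theorem}

For $d\geq2k$, each outlier therefore adds $O(1)$ to the bound, and each arbitrary jump of the target adds $O(k)$. The targets in~\eqref{eq:mean} may be chosen in hindsight. For instance, the total error is $O(k)$ plus a constant times the sum of distances to the best fixed $k$-dimensional subspace. Lemma~\ref{lem:select} is an existence statement, so Theorem~\ref{thm:mean} does not provide an efficient algorithm.

\section{WORST-CASE STREAMS}\label{sec:lower}

The first two constructions use samples orthogonal to the current estimate. They adapt the adversaries for deterministic online principal component analysis~\cite{warmuth} and for paging~\cite{sleator}.

\subsection{Case 1: Noise}

\begin{proposition}\label{prop:noise}
For every tracker, $N\geq1$ and $\varepsilon\geq0$, there is a stream with a constant target and $\sum_t\varepsilon_t^2\leq N\varepsilon^2$ on which $r_t=\min\{1,\sqrt\kappa\,\varepsilon\}$ for all $t$.
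\end{proposition}

\subsection{Case 2: Drift}

\begin{proposition}\label{prop:drift}
For every tracker, $N\geq1$ and $c\geq0$, there is a stream with $\varepsilon_t=0$ and $c_t\leq c$ on which the fraction of times with $r_t=1$ is at least
\[
 \max\Big\{\min\{1,k/N\},\ \tfrac15\min\{1,\sqrt{\kappa k}\,c\}\Big\}.
\]
\end{proposition}

\begin{remark}[Squared error]\label{rem:squared}
On this stream the root mean square of $r_t$ is at least $\sqrt{c/5}$ for $c\leq1$. Hence a mean error linear in $c$ cannot be obtained by applying the Cauchy--Schwarz inequality to a worst-case bound on $\sum_tr_t^2$.
\end{remark}

\subsection{Case 3: Sliding windows}

Let $k=d=2$ and $n=3$, and consider the window subspace $\Sy_t=\Sv_2(W_tW_t^\top)$. The chordal distance between two planes is the sine of the angle between their normals. The center of a chordal ball of radius less than one is therefore the unique plane that minimizes the largest distance to points of the ball. For such radii, $\Sy_t$ is thus the exact solution of the per-window min--max problem in~\cite{gerost}.

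\begin{proposition}\label{prop:window}
For every window length $T\geq2$ and every $0<c\leq1$, there is an infinite stream with $\varepsilon_t=0$ and $c_t\leq c$ on which the window subspace has
\[
 \liminf_{N\to\infty}\frac1N\sum_{t=1}^Nr_t\geq\frac{\sqrt c}{5}.
\]
\end{proposition}

By~\eqref{eq:power}, Algorithm~\ref{alg:fd} has long-run mean error at most $7c$ on the same streams.

\section{CONCLUSION}

Prediction errors proportional to noise and drift are achievable without excitation, with gains independent of the ambient dimension. For bounded mean-square disturbances, the optimal gains are of order $\sqrt\kappa$ and $\sqrt{\kappa k}$, and a low-rank recursion attains them. For bounded mean disturbances, the same gains are optimal once $d$ exceeds $k$ by a fixed factor. Two questions remain open. The bounds on $J_1$ differ by a factor of order $\sqrt k\log(k+1)$ when $d=k$, and we do not know whether~\eqref{eq:mean} can be achieved at the cost of Algorithm~\ref{alg:fd}.

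\appendix

Throughout the Appendix, $Q_t:=P_{\Su_t}^\perp$.

\emph{Proof of Lemma~\ref{lem:shrink}.}
Diagonalizing $C_{t-1}$ shows that
\[
 x^\top A_tx=\min_y\big\{y^\top C_{t-1}y+d\|x-y\|^2\big\}.
\]
Take $y=Q_{t-1}x$, and sum over $x$ in an orthonormal basis of $\Su_t^\perp$. By $Q_t\preceq I$ and~\eqref{eq:chordal},
\begin{align*}
 \tr(Q_tA_t)&\leq\tr(Q_tQ_{t-1}C_{t-1}Q_{t-1})+d\|P_{\Su_{t-1}}Q_t\|_F^2\\
 &\leq\tr(Q_{t-1}C_{t-1})+d\,c_t^2 .
\end{align*}
Next, $\tr(Q_tB_t)=\tr(Q_tA_t)+\varepsilon_t^2$. Finally, $B_t$ has rank at most $d+1$, so $B_t-C_t=\nu_tP_\Se$ with $\Se=\Sv_{d+1}(B_t)$. The claim follows from $\tr(Q_tP_\Se)\geq d+1-k=p$.
\hfill$\square$

\emph{Proof of Lemma~\ref{lem:error}.}
For $C\succeq0$, let $M(C)=(I+C/\alpha)^{-1}$ and
\[
 \phi(C)=\tr\big(I-M(C)\big)=\sum_i\frac{\mu_i(C)}{\alpha+\mu_i(C)} .
\]
Then $\phi(C_0)=0$ and $0\leq\phi(C_t)\leq d$. Forgetting lowers the term of an eigenvalue $x$ by
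\[
 \frac{x}{\alpha+x}-\frac{x}{\alpha+x+\alpha x/d}\leq\frac{\alpha x^2}{d(\alpha+x)^2}\leq\frac\alpha d .
\]
At most $d$ eigenvalues are nonzero, so $\phi(C_{t-1})-\phi(A_t)\leq\alpha$. Since $x\mapsto x/(\alpha+x)$ is $(1/\alpha)$-Lipschitz, shrinking gives $\phi(B_t)-\phi(C_t)\leq(d+1)\nu_t/\alpha$. With $\tau_t:=\phi(B_t)-\phi(A_t)$, telescoping yields
\begin{equation}\label{eq:tau}
 \sum_t\tau_t\leq d+N\alpha+\frac{d+1}\alpha\sum_t\nu_t .
\end{equation}
Let $\tilde r_t=\|M(A_t)w_t\|$. By the Sherman--Morrison formula and $\|w_t\|\leq1$,
\begin{equation}\label{eq:rtilde}
 \tau_t=\frac{\tilde r_t^2}{\alpha+w_t^\top M(A_t)w_t}
 \geq\frac{\tilde r_t^2}{\alpha+\tilde r_t}\geq\tilde r_t-\alpha .
\end{equation}
The range of $A_t$ lies in $\Sy_{t-1}$, so $P_{\Sy_{t-1}}^\perp M(A_t)=P_{\Sy_{t-1}}^\perp$ and $r_t\leq\tilde r_t$. Combining this with~\eqref{eq:tau} and~\eqref{eq:rtilde} proves the lemma.
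\hfill$\square$

\emph{Proof of Theorem~\ref{thm:power}.}
Let $E=\sum_t(\varepsilon_t^2+d\,c_t^2)$. Summing Lemma~\ref{lem:shrink} gives $p\sum_t\nu_t\leq E$. By Lemma~\ref{lem:error}, $\sum_tr_t\leq d+2N\alpha+\kappa E/\alpha$. The infimum of the right side over $\alpha>0$ is $\Gamma_N$.

Now run the tracker with $d'=\min\{d,2k\}$. Its ratio $\kappa'$ either equals $\kappa$ or is at most $2$, so $\kappa'\leq2\kappa$. On $\mathcal D_2$, its mean error is at most $2k/N+4\sqrt\kappa(\varepsilon+\sqrt{2k}\,c)$, and also at most $1$. Hence $J_2\leq6\bar J$.

By Propositions~\ref{prop:noise} and~\ref{prop:drift}, the three numbers $\min\{1,k/N\}$, $\min\{1,\sqrt\kappa\,\varepsilon\}$ and $\min\{1,\sqrt{\kappa k}\,c\}$ are at most $J_2$, $J_2$ and $5J_2$, respectively. Their sum is at least $\bar J$.
\hfill$\square$

\emph{Proof of Corollary~\ref{cor:cover}.}
Fix $\alpha>0$ and keep the notation above. Each line of~\eqref{eq:recursion} changes $M$ by a semidefinite matrix, whose operator norm is at most the absolute change of $\phi$. Let $v_t$ be the sum of the three absolute changes of $\phi$ at time $t$. Since $\phi$ starts at zero and stays nonnegative, its total decrease is at most its total increase. Thus $\sum_tv_t\leq2\sum_t\tau_t$. For $s\leq t$,
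\begin{align*}
 \|P_{\Sy_t}^\perp w_s\|&\leq\|M(C_t)w_s\|\leq\tilde r_s+\textstyle\sum_{i=s}^tv_i,\\
 \|Q_tw_s\|&\leq\varepsilon_s+\textstyle\sum_{i=s}^tc_i .
\end{align*}
Therefore
\begin{align*}
 \sigma_k(U_t^\top W_t)\,r_t^{\rm cov}
 &\leq\|P_{\Sy_t}^\perp P_{\Su_t}W_t\|_F\\
 &\leq\|P_{\Sy_t}^\perp W_t\|_F+\|Q_tW_t\|_F\\
 &\leq\sqrt T\sum_{i=t-T+1}^t(\tilde r_i+v_i+\varepsilon_i+c_i).
\end{align*}
Each index lies in at most $T$ windows. By~\eqref{eq:tau} and~\eqref{eq:rtilde}, $\sum_i(\tilde r_i+v_i)\leq3(d+2N\alpha+\kappa E/\alpha)$. Also, $\sum_i(\varepsilon_i+c_i)\leq\sqrt{2NE}\leq\Gamma_N$. Sum over $t$ and take the infimum over $\alpha$.
\hfill$\square$

\emph{Proof of Lemma~\ref{lem:select}.}
Let $\Su$ attain $\omega_k(K)$, and write $g(w)=\Phi(K\oplus w)-\Phi(K)\geq0$. Let $z=z(\zeta)$ be the point of $K$ nearest to $\zeta$, and let $\eta=\zeta-z$. The map $\zeta\mapsto\eta$ is $1$-Lipschitz and is the gradient of the convex function $f=\frac12\operatorname{dist}^2(\cdot,K)$. It is odd because $K=-K$. Hence $\E\eta=0$, and~\eqref{eq:gauss} gives
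\begin{equation}\label{eq:var}
 \E(\eta^\top v)^2\leq\|v\|^2\qquad\text{for all }v\in\R^n.
\end{equation}
For a subspace $\Sf\subseteq\Su^\perp$, Jensen's inequality gives $\E\,\zeta^\top P_\Sf z\leq\omega(P_\Sf K)\leq\omega(P_\Su^\perp K)$. Thus
\begin{equation}\label{eq:corr}
 \E\,\zeta^\top P_\Sf\,\eta\geq\dim\Sf-p/4 .
\end{equation}
The point $z$ attains the maximum defining $\Phi(K)$, and $\zeta^\top z\geq\|z\|^2$ because $0\in K$. So $\E\|z\|^2\leq2\Phi(K)\leq d+1$ by~\eqref{eq:phi}. The event $G=\{\|z\|\leq R-1\}$ therefore has $\Prob(G^c)\leq1/3600$.

\emph{Step 1: The increment controls $\eta^\top w$.}
Fix $\|w\|\leq1$ and $\ell\geq1$, and put $v=w/\ell$. Let $f^+=\frac12\operatorname{dist}^2(\cdot,K\oplus w)$ and $h=f-f^+$. Then $h\geq0$ and $\E h(\zeta)=g(w)$. On $G$ we have $z\pm v\in K\oplus w$, so $f^+(\zeta\pm v)\leq f(\zeta)$. Convexity gives $f(\zeta\pm v)\geq f(\zeta)\pm\eta^\top v$. Hence, on $G$,
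\[
 |\eta^\top v|\leq h(\zeta+v)+h(\zeta-v).
\]
Outside the event $Z=\{|\zeta^\top w|>\ell\}$, the Gaussian density at $\zeta$ is at most $e^{3/2}$ times the density at $\zeta\pm v$. A change of variables and $2e^{3/2}<9$ give $\E[|\eta^\top w|\one_{G\setminus Z}]\leq9\ell g(w)$.

Call a vector $a$ \emph{admissible} if $a=w/(g(w)+\delta)$ for some $\|w\|\leq1$ and $\delta>0$. For each admissible $a$ and each $\ell\geq1$, we have found an event $Z$ with
\begin{equation}\label{eq:adm}
 \Prob(Z)\leq2e^{-\ell^2/2},\qquad\E\big[|\eta^\top a|\one_{G\setminus Z}\big]\leq9\ell .
\end{equation}
For $0<x\leq1$, take $\ell=\sqrt{2\log(4/x)}$ and set $\psi(x)=18\ell/x$. Markov's inequality gives
\begin{equation}\label{eq:tail}
 \Prob\big(G\cap\{|\eta^\top a|>\psi(x)\}\big)\leq x .
\end{equation}

\emph{Step 2: Singular values of admissible vectors.}
Let $m=4(d+1)=4\kappa p$. We claim that every matrix $X=[a_1\ \cdots\ a_m]$ with admissible columns satisfies
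\begin{equation}\label{eq:sing}
 \sigma_{d+1}(X)\leq\bar\sigma:=40\sqrt\kappa\,\psi_1\lesssim\kappa^3,
\end{equation}
where $\psi_1=\psi(\beta/3600)$ and $\beta=10^{-10}\kappa^{-2}$. The last inequality holds because $\psi_1\lesssim\kappa^2\sqrt{\log(e\kappa)}$.

Assume $\sigma:=\sigma_{d+1}(X)>0$. The space $\Sv_{d+1}(XX^\top)\cap\Su^\perp$ contains a $p$-dimensional subspace $\Sf$. With $\dagger$ denoting the pseudoinverse, $H=P_\Sf(X^\top)^\dagger$ satisfies $HX^\top=P_\Sf$ and $\|H\|\leq1/\sigma$.

Consider the sets $S\subseteq\{1,\ldots,m\}$ with $|S|\leq\beta m$. Their number $L$ satisfies
\[
 \log L\leq\beta m\log(e/\beta)\leq2\sqrt\beta\,m\leq p/3200 .
\]
For each such $S$, let $P_S$ project onto the subspace of $\Sf$ orthogonal to the columns of $H$ indexed by $S$. Its rank $q$ is at least $p-\beta m\geq p/2$. Put $u_S=\|P_S\eta\|$, which is $1$-Lipschitz in $\zeta$. By~\eqref{eq:corr}, H\"older's inequality and~\eqref{eq:var},
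\begin{align*}
 q/2&\leq\E\big[\|P_S\zeta\|\,u_S\big]\\
 &\leq(\E u_S)^{1/2}(\E u_S^2)^{1/4}(\E\|P_S\zeta\|^4)^{1/4}\\
 &\leq(\E u_S)^{1/2}(3q^3)^{1/4}.
\end{align*}
Thus $\E u_S\geq\sqrt q/(4\sqrt3)\geq\sqrt p/10$. By~\eqref{eq:gauss},
\begin{equation}\label{eq:minlow}
 \E\min_Su_S\geq\sqrt p/10-\sqrt{2\log L}\geq3\sqrt p/40 .
\end{equation}

For an upper bound, let $S^*=\{i:|\eta^\top a_i|>\psi_1\}$. By~\eqref{eq:tail} and Markov's inequality, $\Prob(G\cap\{|S^*|>\beta m\})\leq1/3600$. So $|S^*|\leq\beta m$ except on an event of probability at most $1/1800$. When $|S^*|\leq\beta m$, we have $P_{S^*}\eta=P_{S^*}HX^\top\eta$, and the columns of $P_{S^*}H$ indexed by $S^*$ vanish. Hence $u_{S^*}\leq\psi_1\sqrt m/\sigma$. On the exceptional event, we use $u_\emptyset$, the bound $\E u_\emptyset^2\leq p$ and the Cauchy--Schwarz inequality. This gives
\[
 \E\min_Su_S\leq\psi_1\sqrt m/\sigma+\sqrt p/40 .
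\]
Comparison with~\eqref{eq:minlow} proves~\eqref{eq:sing}.

\emph{Step 3: A subspace with constant $\kappa^3$.}
Let $\mathcal A$ be a finite nonempty set of admissible vectors. As in $D$-optimal design~\cite{fedorov}, choose $X_0=[a_1\ \cdots\ a_{m-1}]$ with columns in $\mathcal A$, repetitions allowed, to maximize the determinant of
\[
 \Sigma=3\bar\sigma^2I+X_0X_0^\top .
\]
Fix $a\in\mathcal A$. Put $a_m=a$, $\Sigma'=\Sigma+aa^\top$ and $l_i=a_i^\top(\Sigma')^{-1}a_i$. Since $\det(\Sigma'-a_ia_i^\top)=(1-l_i)\det\Sigma'$, maximality gives $l_m\leq l_i$ for all $i$. With $X=[X_0\ a]$, the bound~\eqref{eq:sing} yields
\[
 \sum_{i=1}^ml_i=\sum_j\frac{\sigma_j(X)^2}{3\bar\sigma^2+\sigma_j(X)^2}\leq d+\frac m4\leq\frac m2 .
\]
So $l_m\leq1/2$, and $a^\top\Sigma^{-1}a=l_m/(1-l_m)\leq1$. Taking $b=X_0^\top\Sigma^{-1}a$ and $v=3\bar\sigma^2\Sigma^{-1}a$, we obtain
\begin{equation}\label{eq:decomp}
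 a=X_0b+v,\qquad\|b\|\leq1,\quad\|v\|\leq\sqrt3\,\bar\sigma .
\end{equation}
Since $\sigma_{d+1}(X_0)\leq\bar\sigma$, the subspace $\Sy=\Sv_d(X_0X_0^\top)$ satisfies $\|P_\Sy^\perp a\|\leq3\bar\sigma\lesssim\kappa^3$ for all $a\in\mathcal A$.

\emph{Step 4: A subspace with constant $\log(d+1)$.}
Keep $\mathcal A$ and $X_0$, and let $\psi_2=\psi(1/(3600m))$. Define
\[
 \Omega=G\cap\big\{\max_{i<m}|\eta^\top a_i|\leq\psi_2\big\},\qquad
 F=\E[\one_\Omega\,\zeta\eta^\top].
\]
By~\eqref{eq:tail}, $\Prob(\Omega^c)\leq1/1800$. For a unit vector $y$, H\"older's inequality and~\eqref{eq:var} give
\[
 \big|\E[\one_{\Omega^c}(y^\top\zeta)(\eta^\top y)]\big|\leq\big(3\Prob(\Omega^c)\big)^{1/4}\leq1/4 .
\]
Together with~\eqref{eq:corr}, this shows that $\tr(P_\Sf F)\geq p/2$ for every $p$-dimensional $\Sf\subseteq\Su^\perp$. If $F$ had $d+1$ singular values below $1/2$, the span of the corresponding right singular vectors would contain such an $\Sf$ with $\tr(P_\Sf F)<p/2$. So $F$ has at most $d$ of them. Let $\Sy'$ be spanned by right singular vectors for the $d$ smallest singular values. Then $\|P_{\Sy'}^\perp a\|\leq2\|Fa\|$ for every $a$.

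It remains to bound $\|Fa\|$ for $a\in\mathcal A$. By~\eqref{eq:decomp} and~\eqref{eq:var},
\[
 \big(\E[\one_\Omega(\eta^\top a)^2]\big)^{1/2}\leq\Xi:=\sqrt m\,\psi_2+\sqrt3\,\bar\sigma .
\]
Since $\kappa\leq d+1$, we have $2\leq\Xi\lesssim(d+1)^3$. Let $\ell=\sqrt{8\log\Xi}$ and take $Z$ from~\eqref{eq:adm}. For a unit vector $y$, put $Z'=Z\cup\{|y^\top\zeta|>\ell\}$, so that $\Prob(Z')\leq4\,\Xi^{-4}$. Applying~\eqref{eq:adm} outside $Z'$ and H\"older's inequality on $Z'$ gives
\[
 |y^\top Fa|\leq9\ell^2+\Xi\,\big(3\Prob(Z')\big)^{1/4}\leq72\log\Xi+2 .
\]
Hence $\|P_{\Sy'}^\perp a\|\lesssim\log(d+1)$ for all $a\in\mathcal A$.

\emph{Step 5: Compactness.}
By Steps 3 and 4, there is an absolute constant $\gamma_0$ such that the closed sets $\{\Sy\in\Gr(d,n):\|P_\Sy^\perp a\|\leq\gamma_0\Lambda\}$, indexed by the admissible vectors $a$, have the finite intersection property. Since $\Gr(d,n)$ is compact, they have a common point $\Sy(K)$. It satisfies $\|P_{\Sy(K)}^\perp w\|\leq\gamma_0\Lambda(g(w)+\delta)$ for all $\|w\|\leq1$ and $\delta>0$. Let $\delta\to0$.
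\hfill$\square$

\emph{Proof of Theorem~\ref{thm:mean}.}
We may assume $d\leq2k$. Indeed, $\kappa\leq2$ and $\Lambda\leq8$ at $d=2k$, while $\kappa\geq1$ and $\Lambda\geq\log2$ for every $d$. Thus $R\lesssim\sqrt k$.

The support function of $K_{t-1}$ is $R$-Lipschitz, and $\E\|(Q_t-Q_{t-1})\zeta\|\leq\sqrt2\,c_t$ by~\eqref{eq:chordal}. Since $K_t^+\subseteq K_{t-1}+[-w_t,w_t]$ and $\E|\zeta^\top Q_tw_t|\leq\varepsilon_t$,
\begin{equation}\label{eq:width}
 \omega(Q_tK_t^+)\leq\omega(Q_{t-1}K_{t-1})+\varepsilon_t+\sqrt2\,Rc_t .
\end{equation}
Split $\{1,\ldots,N\}$ into epochs, each ending at a reset or at time $N$. Let $\Delta_j$ be the sum of $\varepsilon_t+\sqrt2\,Rc_t$ over epoch $j$, and let $\Delta=\sum_j\Delta_j$. If $t$ is the last time in epoch $j$, then~\eqref{eq:width} gives $\omega_k(K_t^+)\leq\Delta_j$. Every epoch that ends at a reset therefore has $\Delta_j>p/4$, so there are at most $1+4\Delta/p$ epochs.

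Every $K_{t-1}$ satisfies the hypothesis of Lemma~\ref{lem:select}, so $r_t\lesssim\Lambda(\Phi(K_t^+)-\Phi(K_{t-1}))$. Within epoch $j$ these increments telescope, and by~\eqref{eq:phi} their sum is at most $k/2+\Delta_j$. Hence
\[
 \sum_tr_t\lesssim\Lambda\Big(\frac k2\Big(1+\frac{4\Delta}p\Big)+\Delta\Big)
 \leq\Lambda(k+2\kappa\Delta),
\]
which is~\eqref{eq:mean}. The bounds on $J_1$ follow from~\eqref{eq:mean}, $r_t\leq1$ and $J_1\geq J_2\geq\bar J/7$. Finally, $d\geq(1+\gamma)k$ implies $\kappa\leq1+1/\gamma$.
\hfill$\square$

\emph{Proof of Proposition~\ref{prop:noise}.}
Fix $\Se\in\Gr(d+1,n)$. At each time there is a unit vector $v_t\in\Se\cap\Sy_{t-1}^\perp$, which we call a probe. Let $a=\min\{1,\sqrt\kappa\,\varepsilon\}$ and $w_t=av_t$, so that $r_t=a$. Take as target a leading $k$-dimensional eigenspace of $\sum_tw_tw_t^\top$ restricted to $\Se$. The other $p$ eigenvalues on $\Se$ sum to at most $Na^2p/(d+1)\leq N\varepsilon^2$, and this sum equals $\sum_t\varepsilon_t^2$.
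\hfill$\square$

\emph{Proof of Proposition~\ref{prop:drift}.}
Let $q=\min\{k,p\}$ and $b=\lfloor\pi\sqrt q/(2c)\rfloor$, with $b=\infty$ if $c=0$. With $\Se$ as above, repeat blocks of $k$ probes followed by $b$ zero samples. Every probe has $r_t=1$.

We choose the targets after the stream has been generated. During the probes of a block, the target is a $k$-dimensional subspace of $\Se$ that contains them. Two such subspaces intersect in dimension at least $k-p$, so at most $q$ of their principal angles are nonzero. Rotating the principal vectors in $b+1$ equal steps joins consecutive targets, with steps of chordal length at most $\pi\sqrt q/(2(b+1))\leq c$. All samples lie in their targets.

The fraction of probes among the first $N$ samples is at least $\min\{1,k/N\}$. It is also at least
\[
 \frac k{k+b}\geq\frac12\min\Big\{1,\frac{2kc}{\pi\sqrt q}\Big\}
 \geq\frac15\min\{1,\sqrt{\kappa k}\,c\},
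\]
where we used $\kappa=1+k/p\leq2k/q$.
\hfill$\square$

\emph{Proof of Proposition~\ref{prop:window}.}
Let $y=(0,1,0)$, $u(\vartheta)=(\cos\vartheta,0,\sin\vartheta)$ and $\Su(\vartheta)=\Span\{y,u(\vartheta)\}$. Then $d_c(\Su(\vartheta),\Su(\vartheta'))\leq|\vartheta-\vartheta'|$. We give two streams, both noise-free with drift at most $c$ for targets of this form.

The first stream repeats a block of $T$ samples alternating between $u(0)$ and $u(c)$, followed by $y$. The window preceding each $y$ spans $y^\perp$. The long-run mean error is therefore at least $1/(T+1)$.

For the second stream, let $\theta=\min\{c,1/T\}$. Set $w_t=y$ for odd $t$ and $w_t=u(\theta t)$ for even $t$. For even $t>T$, the window $W_{t-1}$ contains $j=\lfloor T/2\rfloor$ rotating samples and at least $j$ copies of $y$. The angles of the rotating samples are symmetric about $\vartheta=\theta(t-j-1)$ and differ from it by less than $\pi/4$. So $y$, $u(\vartheta)$ and $u(\vartheta+\pi/2)$ are eigenvectors of $W_{t-1}W_{t-1}^\top$, and only the last has eigenvalue below $j/2$. Hence $\Sy_{t-1}=\Su(\vartheta)$ and $r_t=\sin(\theta(j+1))$. Since $\theta T/2\leq\theta(j+1)\leq1$, we get $r_t\geq2\theta T/5$. The long-run mean error is at least $\min\{1,cT\}/5$.

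If $cT\geq1$, the second stream proves the claim. Otherwise, the product of the two lower bounds is $cT/(5(T+1))\geq2c/15$, so one of them exceeds $\sqrt c/5$.
\hfill$\square$

\end{document}
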